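# Clustering with Tangles in Block Models: The Exact Threshold and Lower Bounds for Submodular Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangles describe the clusters of a graph by orienting all of its cheap cuts consistently. For the expected graph of a stochastic block model with two equal blocks, Klepper et al. proved that tangles of the edge-cut cost with small agreement find the blocks when $p/q$ exceeds roughly $3$, and fail when $p/q<2$. We determine how far this can be improved. With $k$ equal blocks and an agreement parameter equal to a fraction $\beta$ of a block, the threshold is $p/q=2(k-1)/(1-\beta)$. This holds in the expected graph, up to rounding, and in sampled graphs of growing degree.

Our main results extend the lower bound to large classes of symmetric submodular costs. Below the threshold, if the degree grows, no cost built from copies of fixed trees has two tangles of the same order. At constant degree we treat sums of polynomially bounded local terms. There, no tangle contains a block, and a set within $\delta n$ vertices of a block belongs to tangles only up to order $1+O(\delta)$ times its own cost, plus $o(n)$. The constant in $O(\delta)$ depends neither on the cost nor on the degree.

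## 1 Introduction

In this paper, we study the limits of tangles as a tool for graph clustering. Tangles were introduced by Robertson and Seymour (1991) to describe highly connected regions of graphs. Klepper et al. (2023) turned them into a clustering framework and gave guarantees in several statistical models.

One of these is the stochastic block model with two equal blocks, in which edges have weight $p$ inside a block and $q$ across. For agreement parameter $a\ge2$, Klepper et al. prove recovery when $p>3qn/(n-2a)$ and non-identifiability when $p<2q$. The reason for failure is simple. If $p<2q$, then half a block is cheaper to cut off than the whole block. A tangle must point away from both halves before it ever sees the cut between the blocks.

This is a real loss, since at large degree other methods recover almost all vertices for any fixed ratio $p/q>1$ (Abbe, 2018).

**Is the cost function to blame?** Counting cut edges is only one choice. Tangle theory applies to every symmetric submodular cost, and there are many candidates. We could reweight edges, run random walks, count split neighborhoods, or penalize split motifs. One might expect that a cost which looks further than one edge separates the blocks better. We give lower bounds against such costs, at exactly the threshold of the edge cut.

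Our contributions concern tangles on the set of all cuts, for $k$ equal blocks and agreement $\beta n/k$.

- **The exact threshold.** For the edge-cut cost, the threshold is $p/q=2(k-1)/(1-\beta)$. We give an exact criterion in the expected graph, and prove recovery above the threshold in sampled graphs of sufficiently large constant or growing degree (Theorems 1 and 2).
- **A comparison inequality.** Consider the block labels along a tree, and keep each vertex of one block with probability less than $1/2$. If this lowers the expected edge cut, then it lowers the expectation of every nonconstant symmetric submodular function (Theorem 3).
- **Lower bounds for other costs.** Below the threshold, we prove non-identifiability for all tree costs at growing degree (Theorem 4). For all local costs at constant degree, we prove that no tangle contains a block, and that good approximations of a block survive only over a short range of orders (Theorem 5).
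- **Ways past the threshold.** Every ratio $p/q>1$ becomes accessible at large degree if we give up submodularity, or if the graph is dense and the cost counts cliques (Proposition 6).

## 2 Tangles: Notation and definitions

Let $V$ be a set of $n$ vertices. A **cut** is a pair $\{A,A^c\}$ with $A\subseteq V$, and its **cost** is $c(A)=c(A^c)\ge0$, where $c(\emptyset)=0$. We write $\mathcal P_\Psi$ for the set of all cuts of cost at most $\Psi$. When $\Psi$ is understood, these cuts and their sides are called **cheap**.

**Definition 1 (Tangles; Klepper et al., 2023).** Fix an agreement parameter $a\in\mathbb N$. A *tangle of order $\Psi$* is a set $\tau$ consisting of one side of each cut in $\mathcal P_\Psi$ such that
$$|A\cap B\cap C|\ge a\qquad\text{for all (not necessarily distinct) }A,B,C\in\tau .$$

A **connectivity function** on a finite set is a set function $f$ with $f(\emptyset)=0$, $f(A)=f(A^c)$, and $f(A\cap B)+f(A\cup B)\le f(A)+f(B)$. Such a function is nonnegative. We consider two ways of building one from a graph $G$ on $V$.

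**Definition 2 (Tree costs).** A finite tree $T$ and a nonzero connectivity function $f$ on its vertices define
$$c_{T,f}(A)=\sum_{\iota}f(\iota^{-1}(A)),$$
where $\iota$ ranges over the injective homomorphisms $T\to G$. A *tree cost* is a nonzero, nonnegative combination of finitely many fixed $c_{T,f}$. The coefficients may depend on $n$.

**Definition 3 (Local costs).** Fix constants $r$ and $b$. Assign to each finite rooted graph $H$ of radius at most $r$ a connectivity function $f_H\le|V(H)|^b$ on $V(H)$, compatibly with isomorphisms, such that $f_H\ne0$ for at least one tree $H$. The associated *local cost* is
$$c(A)=\sum_{v\in V}f_{N_r(v)}\big(A\cap N_r(v)\big),$$
where $N_r(v)$ is the ball of radius $r$ in $G$, rooted at $v$.

The **edge-cut cost**, the total weight of the edges between $A$ and $A^c$, belongs to both classes when $G$ is unweighted. Other local costs arise by summing over $v$ any of the following:

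- the probability that an $r$-step random walk from $v$ ends on the other side of the cut;
- the indicator that the cut splits $N_r(v)$;
- the smaller of the numbers of neighbors of $v$ in $A$ and in $A^c$.

Edge cuts with nonnegative, polynomially bounded weights computed from a ball of fixed radius are local costs as well.

## 3 Tangles in the stochastic block model

All proofs are in the Appendix.

### 3.1 Model

The set $V$ consists of $k\ge2$ blocks $V_1,\dots,V_k$ of size $s=n/k$. Let $0<q<p\le1$. In the **expected graph**, a pair of vertices has weight $p$ if it lies inside a block and $q$ otherwise. In the **sampled graph**, edges appear independently with these probabilities. Put
$$\rho=\frac{(k-1)q}{p},\qquad d=\big(p+(k-1)q\big)s,\qquad \Psi_0=(k-1)qs^2 .$$
Thus $d$ is essentially the mean degree, and $\Psi_0$ is the expected edge-cut cost of a block.

For sampled graphs we fix $k$, the ratio $p/q$, and $\beta\in(0,1)$, set $a=\lceil\beta s\rceil$, and let $n\to\infty$. We write w.h.p. for "with probability tending to one". The threshold $p/q=2(k-1)/(1-\beta)$ then reads $2\rho=1-\beta$.

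The **block orientation** $\tau_i$ chooses from each cheap cut the side containing more than half of $V_i$. We say that tangles **recover the blocks** at order $\Psi$ if $\tau_1,\dots,\tau_k$ are well defined, are distinct tangles, and are the only tangles of that order. For $k\ge4$ we allow one further tangle, the one that always chooses the larger side.

### 3.2 Main results for the edge-cut cost

Our first theorem closes the gap in the expected graph.

**Theorem 1 (Exact threshold in expectation).** *Consider the expected graph with the edge-cut cost and $a\ge2$. There is an order with two distinct tangles if and only if*
$$a\le s-2\lfloor\rho s\rfloor .$$
*In that case, tangles recover the blocks at order $\Psi_0$.*

For $k=2$, the condition holds when $p\ge2qn/(n-2a)$, and up to rounding only then. This value is implicit in the recovery theorem of Klepper et al.: their interval of orders closes there, outside the range covered by their hypothesis.

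The positive result survives sampling, even at constant degree.

**Theorem 2 (Recovery in sampled graphs).** *Let $2\rho<1-\beta$. There are $\eta>0$ and $d_0$ such that, for $d\ge d_0$, the edge-cut cost of the sampled graph has the following properties w.h.p. Every block has cost at most $(1+\eta)\Psi_0$, and tangles recover the blocks at every order in $[(1+\eta)\Psi_0,(1+2\eta)\Psi_0]$.*

### 3.3 Main results for other submodular costs

Along a tree in the sampled graph, the block labels behave like a Markov chain. The root has a uniform label. Every other vertex copies the label of its parent with probability
$$\theta=\frac{p-q}{p+(k-1)q},$$
and otherwise draws a fresh uniform label. Let $\sigma$ be the set of vertices with label $1$. Its **thinning** $\sigma_t$ keeps each element independently with probability $t$. For an edge $uv$,
$$\mathbb P(u\in\sigma,\,v\notin\sigma)-\mathbb P(u\in\sigma_t,\,v\notin\sigma_t)=\frac{(1-t)(\rho-t)}{k(1+\rho)} .\tag{1}$$
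So for $t<1$, thinning lowers the expected edge cut exactly when $t<\rho$. The next theorem shows that, for $t<1/2$, no connectivity function resists thinning better.

**Theorem 3 (The edge cut is extremal).** *Let $T$ be a finite tree and $f$ a nonzero connectivity function on its vertices. If $0<t<\min(\rho,1/2)$, then*
$$\mathbb E f(\sigma_t)<\mathbb E f(\sigma).$$

The function $f$ need not be related to the edges of $T$ in any way. The first consequence is a converse to Theorem 2 for a whole class of costs.

**Theorem 4 (Non-identifiability for tree costs).** *Let $2\rho>1-\beta$ and $d\to\infty$. For every tree cost on the sampled graph, w.h.p. there is at most one tangle of each order.*

At constant degree, costs are no longer uniformly close to their expectations. A cost may also put almost all of its weight on a few vertices, so that moving them makes a block far cheaper. The second part of the following theorem covers such modified blocks, uniformly in the cost.

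**Theorem 5 (Lower bound for local costs).** *Let $2\rho>1-\beta$. There is a constant $C$, depending only on $k$, $\beta$ and $p/q$, with the following property. For every fixed $d>0$, every local cost $c$, and every $\varepsilon>0$, the sampled graph satisfies both statements below w.h.p.*

1. *No tangle of any order contains a block.*
2. *If a tangle of order $\Psi$ contains a set $A$ with $|A\triangle V_i|=\delta n$ for some $i$ and some $\delta\le1/(2C)$, then*
$$c(A)\le\Psi<(1+C\delta)\big(c(A)+\varepsilon n\big).$$

For $k=2$, the first statement says that all tangles have disappeared before the order reaches the cost of the planted cut. The hypothesis is sharp: if $2\rho<1-\beta$ and $d$ is large, then Theorem 2 shows that both statements fail for the edge cut.

### 3.4 Costs that pass the threshold

Submodularity and the restriction to trees or locally tree-like graphs are both needed.

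**Proposition 6 (Two ways around the lower bounds).** *Fix any ratio $p/q>1$ and any $\beta\in(0,1)$. In each of the following cases, w.h.p. tangles recover the blocks of the sampled graph at some order.*

1. *The cost is the number of cut edges divided by $|A||A^c|$, and $d$ exceeds a sufficiently large constant.*
2. *The probabilities $p,q$ are constant, and the cost is the edge cut in which each edge is weighted by the number of $m$-cliques containing it, for a sufficiently large constant $m$.*

The first cost is the one that Klepper et al. use in their graph experiments. It is not submodular in general.

## 4 Related work

**Guarantees for tangles.** Diestel and Whittle (2016) proposed tangles as a description of clusters in images. The closest work to ours is Klepper et al. (2023). Their non-identifiability proof shows that a cheapest distinguishing cut respects the blocks, and then splits a block in two. We use this scheme in Theorems 1 and 4. Fluck, Kiefer and Standke (2024) give sufficient conditions for incomparable edge-cut tangles in graphs built from Gaussian mixtures. We know of no earlier lower bound for tangle clustering in block models that applies to a class of costs.

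**Submodular costs.** Grohe (2016) surveys tangles of general connectivity functions. Motif costs and submodular penalties on hyperedges were developed for clustering by Benson, Gleich and Leskovec (2016) and by Li and Milenkovic (2017). Our tree costs are of this kind.

**Lower bounds in block models.** Abbe (2018) surveys the information-theoretic limits. Kanade, Mossel and Schramm (2016) study limits of local algorithms. Our restriction is different, because only the cost is local. The search for tangles sees the whole graph and has unlimited computing power.

**Techniques.** Comparing monotone Markov chains in the supermodular order goes back at least to Hu and Pan (2000), and was extended to trees by Ansari and Ritter (2024). Our edge-by-edge comparison follows this idea. Their results do not directly give Theorem 3, since $\sigma_t$ is not Markov and has different marginals from $\sigma$. We resolve this with a partially ordered chain on six states.

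For Theorem 5 we combine that chain with the extension of Lovász (1983) and with an interpolation in the spirit of Guerra and Toninelli (2002) and Bayati, Gamarnik and Tetali (2013). We also use the familiar principle that well-conditioned convex problems on graphs have nearly local solutions; see, for example, Rebeschini and Tatikonda (2019).

## 5 Conclusion

For equal blocks and tangles on all cuts, the edge-cut cost has threshold $p/q=2(k-1)/(1-\beta)$. At growing degree, no tree cost has a better one. At constant degree and below the threshold, no local cost keeps an almost exact block in a tangle over a substantial range of orders.

Theorem 5 does not exclude tangles that are distinguished by a cut only weakly correlated with the blocks, or that exist only in a short range of orders. We leave open whether a local cost can produce such tangles below the threshold.

## References

E. Abbe. Community detection and stochastic block models: Recent developments. *Journal of Machine Learning Research*, 18(177):1–86, 2018.

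J. Ansari and M. Ritter. Comparison results for positive supermodular dependent Markov tree distributions. arXiv:2404.17441, 2024.

M. Bayati, D. Gamarnik, and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Annals of Probability*, 41(6), 2013.

A. R. Benson, D. F. Gleich, and J. Leskovec. Higher-order organization of complex networks. *Science*, 353, 2016.

R. Diestel and G. Whittle. Tangles and the Mona Lisa. arXiv:1603.06652, 2016.

E. Fluck, S. Kiefer, and C. Standke. Untangling Gaussian mixtures. arXiv:2403.06671, 2024.

M. Grohe. Tangled up in blue (a survey on connectivity, decompositions, and tangles). arXiv:1605.06704, 2016.

F. Guerra and F. L. Toninelli. The thermodynamic limit in mean field spin glass models. *Communications in Mathematical Physics*, 230, 2002.

R. van der Hofstad. *Random Graphs and Complex Networks, Volume 2*. Cambridge University Press, 2024.

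T. Hu and X. Pan. Comparisons of dependence for stationary Markov processes. *Probability in the Engineering and Informational Sciences*, 14, 2000.

V. Kanade, E. Mossel, and T. Schramm. Global and local information in clustering labeled block models. *IEEE Transactions on Information Theory*, 62(10), 2016.

S. Klepper, C. Elbracht, D. Fioravanti, J. Kneip, L. Rendsburg, M. Teegen, and U. von Luxburg. Clustering with tangles: Algorithmic framework and theoretical guarantees. *Journal of Machine Learning Research*, 24(190):1–56, 2023. arXiv:2006.14444.

P. Li and O. Milenkovic. Inhomogeneous hypergraph clustering with applications. *Advances in Neural Information Processing Systems*, 2017.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

P. Rebeschini and S. Tatikonda. Locality in network optimization. *IEEE Transactions on Control of Network Systems*, 6(2), 2019.

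N. Robertson and P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52(2):153–190, 1991.

# Appendix

## I Proofs for the edge-cut cost

The first two lemmas hold for any cost.

**Lemma 7 (Forced orientations).** *Let $\tau$ be a tangle.*

1. *If $A\in\tau$, $B$ is cheap, and $|A\setminus B|<a$, then $B\in\tau$.*
2. *If $\emptyset=B_0,B_1,\dots,B_m$ are cheap and $|B_{j+1}\setminus B_j|<a$ for all $j$, then $B_m^c\in\tau$.*
3. *Let $\tau'\ne\tau$ be a tangle of the same order, and let $\{A,A^c\}$ be a cheapest cut on which they differ. Then no set $B$ with $|A\triangle B|<a$ is cheaper than $A$. Moreover, there are no sets $X,X'\subseteq A$, both cheaper than $A$, with $|A\setminus(X\cup X')|<a$.*

**Proof.** In (1), the sets $A$ and $B^c$ cannot both belong to $\tau$. Statement (2) follows from (1) by induction, starting from $V\in\tau$.

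For (3), say $A\in\tau$ and $A^c\in\tau'$. By (1), such a set $B$ would also distinguish the two tangles, contradicting minimality. Given $X$ and $X'$, the tangle $\tau'$ contains their complements by (1). By minimality, so does $\tau$. Together with $A$, these complements violate consistency. ∎

**Lemma 8 (Recovery criterion).** *Let $0\le b_0\le b_1$ satisfy $b_0<a\le s-2b_1-b_0$. Call a cheap set small if it has at most $b_1$ elements. Suppose that all blocks are cheap, that no tangle contains a small set, and that every cheap cut has a side which is small or differs from a block in at most $b_0$ vertices. Then tangles recover the blocks.*

**Proof.** Since $b_1<s/2$, each $\tau_i$ is well defined. Each of its members either is the complement of a small set or misses at most $b_0$ vertices of $V_i$. Three members of the first kind share at least $n-3b_1\ge s-2b_1\ge a$ vertices. Any other triple shares at least $s-2b_1-b_0\ge a$ vertices of $V_i$. So $\tau_i$ is a tangle, and $V_i$ distinguishes it from the other block orientations.

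Now let $\tau$ be any tangle. By Lemma 7(1), it contains a cheap set close to $V_i$ exactly when it contains $V_i$. It contains at most one block, and if it contains $V_i$, then it equals $\tau_i$. If it contains no block, then $k\ge4$ by consistency, and $\tau$ chooses the larger side of every cut. ∎

For $A\subseteq V$, let $\alpha(A)$ be the vector with entries $|A\cap V_i|/s$, and write $|\alpha|=\sum_i\alpha_i$. The expected edge-cut cost of $A$ is $s^2Q(\alpha(A))$, where
$$Q(\alpha)=q|\alpha|(k-|\alpha|)+(p-q)\sum_i\alpha_i(1-\alpha_i).\tag{2}$$
We need two properties of $Q$. First,
$$\partial_iQ=q(k-2|\alpha|)+(p-q)(1-2\alpha_i)\ge(k-1)q\qquad\text{if }|\alpha|\le\tfrac12 .\tag{3}$$
Second, with $e_1,\dots,e_k$ the standard basis,
$$|\alpha|\le k/2\ \text{ and }\ Q(\alpha)\le(k-1)q\quad\Longrightarrow\quad|\alpha|\le\rho\ \text{ or }\ \alpha\in\{e_1,\dots,e_k\}.\tag{4}$$
To see (4), suppose first that $|\alpha|\ge1$. Then the first term of (2) is already at least $(k-1)q$, which forces $|\alpha|=1$ and $\alpha\in\{0,1\}^k$. If instead $x=|\alpha|<1$, then $\sum_i\alpha_i^2\le x^2$ gives
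$$Q(\alpha)\ge Q(xe_1)=(k-1)q+p(1-x)(x-\rho),\tag{5}$$
and hence $x\le\rho$.

**Proof of Theorem 1.** Suppose that $a\le s-2\lfloor\rho s\rfloor$. We apply Lemma 8 at order $\Psi_0$, with $b_0=0$ and $b_1=\lfloor\rho s\rfloor$. By (4), the cheap cuts have the required form. By (3), all subsets of a small set are cheap. Adding one vertex at a time in Lemma 7(2) shows that no tangle contains a small set. So tangles recover the blocks.

Conversely, suppose that $a>s-2\lfloor\rho s\rfloor$ and that $\{A,A^c\}$ is a cheapest cut distinguishing two tangles, with $|A|\le n/2$. The function $Q$ is strictly concave in each coordinate. If $A$ split a block, then moving one vertex in one of the two directions would lower the cost, contrary to Lemma 7(3). So $A$ is a union of $j$ blocks with $1\le j\le k/2$, and its cost is $qs^2j(k-j)$. If $j\ge2$, then $A$ splits into two cheaper unions, again contrary to Lemma 7(3).

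Thus $A$ is a block. By the identity in (5), all of its subsets with at most $\lfloor\rho s\rfloor$ elements are cheap. By Lemma 7(2), the tangle containing $A$ contains their complements. Two such subsets cover all but fewer than $a$ vertices of $A$, which violates consistency. ∎

Let $W$ be the adjacency matrix of the sampled graph. Let $\overline W$ be the matrix of edge probabilities, with $p$ on the diagonal. Its rows sum to $d$.

**Lemma 9 (Uniform concentration).** *If $d\ge1$, then w.h.p. $|\mathbf 1_U^\top(W-\overline W)\mathbf 1_{U'}|\le6n\sqrt d$ for all $U,U'\subseteq V$.*

**Proof.** The diagonal contributes at most $n$. The rest is a sum of independent centered variables bounded by $2$, with total variance at most $2dn$. By Bernstein's inequality, it exceeds $5n\sqrt d$ in absolute value with probability at most $2e^{-2n}$. There are $4^n$ pairs $U,U'$. ∎

**Proof of Theorem 2.** Choose $0<\varepsilon<\beta/2$ with $2\rho+3\varepsilon<1-\beta$. By (4) and compactness, there is $0<\eta<\varepsilon/2$ such that every $\alpha$ with $|\alpha|\le k/2$ and $Q(\alpha)\le(1+3\eta)(k-1)q$ satisfies $|\alpha|\le\rho+\varepsilon$ or $\|\alpha-e_i\|_1\le\varepsilon$ for some $i$. Since $\Psi_0$ is a constant multiple of $dn$, Lemma 9 shows that for large $d_0$, w.h.p.
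$$|c(A)-s^2Q(\alpha(A))|\le\eta\Psi_0\qquad\text{for all }A.\tag{6}$$

We apply Lemma 8 with $b_0=\varepsilon s$ and $b_1=(\rho+\varepsilon)s$, at any order in the stated interval. The blocks are cheap, and the cheap cuts have the required form. By (3) and (6), removing at least $\varepsilon s$ vertices from a small set lowers its cost. So a small set can be reached from $\emptyset$ through cheap sets, in steps of at most $\lceil\varepsilon s\rceil<a$ vertices. By Lemma 7(2), it belongs to no tangle. ∎

## II Proof of the comparison inequality

Fix $0<t<\min(\rho,1/2)$.

*Intuition.* Since $f$ is symmetric, we may replace $\sigma_t$ by its complement with any probability $w$. We choose $w$ so that the resulting set has the same one-vertex marginals as $\sigma$. By (1), it has stronger correlations along edges. We then represent both sets by monotone Markov chains on a common state space and exchange their kernels one edge at a time.

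Put $w=(1-t)/(k-2t)\in(0,1)$. A **state** $(\ell,y)$ consists of a level $\ell$ and a bit $y$, with the following distribution $\nu$.

| level $\ell$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| probability of $\ell$ | $(1-w)\frac{k-1}k$ | $(1-w)\frac1k$ | $w\frac1k$ | $w\frac{k-1}k$ |
| $\mathbb P(y=1\mid\ell)$ | $0$ | $t$ | $1-t$ | $1$ |

The choice of $w$ gives $\nu(y=1)=1/k$. Let $\Omega$ be the set of the six states of positive probability, ordered coordinatewise. Any two states with the same bit are comparable. We define four $\nu$-reversible kernels on $\Omega$.

- $\Pi$ draws a fresh state from $\nu$.
- $R$ draws a fresh state from $\nu$, conditioned on having the same bit.
- $K_0=\theta R+(1-\theta)\Pi$.
- $K_1$ keeps the level with probability $\theta$. Otherwise it draws a fresh level, conditioned on staying in the current half, $\{1,2\}$ or $\{3,4\}$. In both cases it then draws a fresh bit given the level.

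Run a stationary chain on a tree, and let $Y$ be the set of vertices with bit $1$. Under $K_0$, the set $Y$ has the law of $\sigma$. Under $K_1$, all levels lie in one half, and given that half, the set of vertices at level $2$ or $3$ has the law of $\sigma$. Hence under $K_1$ the set $Y$ is distributed as $\sigma_t$ with probability $1-w$, and as $\sigma_t^c$ with probability $w$.

A kernel is **monotone** if one step from any two states $\omega\le\omega'$ can be coupled so as to preserve the order. The second row of the table is nondecreasing because $t<1/2$. Therefore the level given $y=0$ is stochastically smaller than the level given $y=1$, so $R$ is monotone. The level chain of $K_1$ is monotone, and by the same row of the table so is $K_1$. The kernel $\Pi$ is trivially monotone, and products and mixtures of monotone kernels are monotone.

A function $J$ on $\Omega^2$ has **decreasing differences** if
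$$J(\omega',z')+J(\omega,z)\le J(\omega',z)+J(\omega,z')\qquad\text{whenever }\omega\le\omega'\text{ and }z\le z'.$$
We will use the following source of such functions twice.

**(∗)** Take two disjoint finite rooted trees and run independent chains with monotone kernels on them, from root states $\omega$ and $z$. If $f$ is submodular on the union of the trees, then $J(\omega,z)=\mathbb Ef(Y)$ has decreasing differences.

Indeed, couple the chains to obtain sets $Y_1\subseteq Y_1'$ in the first tree and $Y_2\subseteq Y_2'$ in the second. Then apply submodularity to $Y_1'\cup Y_2$ and $Y_1\cup Y_2'$.

For a kernel $L$, write $\langle J\rangle_L=\sum_{\omega,z}\nu(\omega)L(\omega,z)J(\omega,z)$. Let $J_{yy'}$ be the mean of $J$ at two independent $\nu$-distributed states conditioned to have bits $y$ and $y'$.

**Lemma 10 (Exchanging one edge).** *If $J$ has decreasing differences, then*
$$\langle J\rangle_{K_1}-\langle J\rangle_{K_0}\le\frac{(1-t)(\rho-t)}{k(1+\rho)}\,\big(J_{11}+J_{00}-J_{10}-J_{01}\big)\le0 .$$

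**Proof.** We first show that $\langle J\rangle_L\le\langle J\rangle_{RL}$ for every monotone $L$. The function $J^L(\omega,\omega')=\sum_zL(\omega',z)J(\omega,z)$ has decreasing differences. Draw $\omega$ from $\nu$ and $\omega'$ from $R(\omega,\cdot)$. These states are comparable, so
$$J^L(\omega,\omega)+J^L(\omega',\omega')\le J^L(\omega,\omega')+J^L(\omega',\omega).$$
They are also exchangeable, so taking expectations proves the claim.

We apply the claim to $J$ with $L=K_1$, and then to the transpose $J^\top$ with $L=K_1R$. By reversibility,
$$\langle J\rangle_{K_1}\le\langle J\rangle_{RK_1}=\langle J^\top\rangle_{K_1R}\le\langle J^\top\rangle_{RK_1R}=\langle J\rangle_{RK_1R}.$$
Under both $RK_1R$ and $K_0$, the two states are obtained by drawing a pair of bits and then drawing the levels independently given the bits. In both cases the law of the bit pair is symmetric, with marginals $1/k$. By (1), passing from $K_0$ to $RK_1R$ lowers the probabilities of $10$ and $01$ by $(1-t)(\rho-t)/(k(1+\rho))$ each. It therefore raises those of $11$ and $00$ by the same amount. This proves the first inequality. The second follows by coupling the laws of the state given $y=0$ and given $y=1$ monotonically. ∎

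**Proof of Theorem 3.** Start with the kernel $K_0$ on every edge of $T$, and replace it by $K_1$ one edge at a time. All intermediate chains have marginals $\nu$. When we replace the kernel on an edge $uv$, the expectation of $f(Y)$ changes by $\langle J\rangle_{K_1}-\langle J\rangle_{K_0}$, where $J$ is its conditional expectation given the states at $u$ and $v$. By (∗) and Lemma 10, no step increases it. It starts at $\mathbb Ef(\sigma)$ and, by the symmetry of $f$, ends at $\mathbb Ef(\sigma_t)$.

It remains to make one step strict. The sets on which $f$ vanishes are closed under complements, unions and intersections. The components obtained by deleting single edges of $T$ generate all subsets under these operations. So there is an edge $uv$ whose two components $T_u,T_v$ satisfy $f(T_u)=f(T_v)>0$. We replace this edge first.

Couple the chains defining $J_{11},J_{00},J_{10},J_{01}$ by using the same copying decisions and the same fresh bits. The mixed difference of $f$ is then always nonpositive. With probability $\theta^{|T|-2}>0$ all other edges copy, and the mixed difference equals $-2f(T_u)$. By Lemma 10, the first step is strict. ∎

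## III Proof for tree costs

For a pair $(T,f)$ and $\alpha\in[0,1]^k$, run the label chain on $T$. Put each vertex with label $i$ into a set $Z_\alpha$ independently with probability $\alpha_i$. Define the polynomial $F(\alpha)=\mathbb Ef(Z_\alpha)$.

**Lemma 11 (Limit of a tree cost).** *Let $m=|T|$ and $d\to\infty$. Then*
$$\max_{A\subseteq V}\left|\frac{c_{T,f}(A)}{nd^{m-1}}-F(\alpha(A))\right|\to0\quad\text{in probability.}$$

**Proof.** The expected number of embeddings of $T$ is at most $nd^{m-1}$. Given that a particular embedding is present, Chebyshev's inequality shows that one of its vertices has degree above $2d$ only with probability $o(1)$. So w.h.p. deleting all edges at such vertices destroys $o(nd^{m-1})$ embeddings, and likewise only $o(nd)$ edges.

Let $W'$ be the remaining adjacency matrix. This graph admits only $O(nd^{m-2})$ non-injective homomorphisms from $T$, so we may count all homomorphisms. By Lemma 9,
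$$\|(W'-\overline W)x/d\|_1=o(n)\qquad\text{uniformly for }\|x\|_\infty\le2^m .\tag{7}$$

Root $T$ and prescribe a set $B_u\in\{A,A^c\}$ for each $u\in T$. Starting at the leaves, define vectors by entrywise products over the children $v$ of $u$:
$$x_u=\mathbf 1_{B_u}\prod_v(W'x_v/d),\qquad\bar x_u=\mathbf 1_{B_u}\prod_v(\overline W\bar x_v/d).$$
All entries are bounded by $2^m$. Since $\overline W/d$ is doubly stochastic, (7) and induction give $\|x_u-\bar x_u\|_1=o(n)$, uniformly in $A$.

At the root, the mean entry of $x_u$ is the number of homomorphisms respecting the prescribed sets, divided by $nd^{m-1}$. The mean entry of $\bar x_u$ is the probability that $Z_{\alpha(A)}$ equals $\{v:B_v=A\}$. Summing over the $2^m$ prescriptions, weighted by $f$, proves the lemma. ∎

**Lemma 12 (Shape of the limit).**

1. *$F$ is strictly concave in each coordinate.*
2. *$h(j)=F(e_1+\dots+e_j)$ is strictly increasing for $0\le j\le k/2$.*
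3. *$F(te_i)<F(e_i)$ for $0<t<\min(\rho,1/2)$.*

**Proof.** (1) The derivative $\partial_i^2F$ is a nonnegative combination of the second differences
$$f(B\cup\{u,v\})+f(B)-f(B\cup\{u\})-f(B\cup\{v\})\le0,$$
where $u\ne v$ lie outside $B$. For $0<\alpha_i<1$, each of them has a positive coefficient, contributed by the labeling in which all vertices have label $i$. They do not all vanish, because an additive connectivity function is zero.

(2) Let $U$ be the set of vertices with label less than $j$, and let $U'$ and $U''$ be those with labels $j$ and $j+1$. By the symmetry of the labels,
$$h(j+1)+h(j-1)-2h(j)=\mathbb E\big[f(U\cup U'\cup U'')+f(U)-f(U\cup U')-f(U\cup U'')\big].$$
The integrand is nonpositive. It is negative when $U'\cup U''=T$ and $f(U')>0$, which has positive probability. So $h$ is strictly concave, and the claim follows from $h(j)=h(k-j)$.

(3) This is Theorem 3. ∎

**Proof of Theorem 4.** Choose $t$ with $(1-\beta)/2<t<\min(\rho,1/2)$, and suppose that the theorem fails. Then there is a sequence of graphs in which the errors of Lemma 11 tend to zero and each graph has two distinct tangles of some common order. After rescaling and passing to a subsequence, the costs converge uniformly to a convex combination $F$ of the limit polynomials. This $F$ satisfies Lemma 12.

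In each graph, let $\{A,A^c\}$ be a cheapest cut distinguishing the two tangles, with $|A|\le n/2$. We may assume that $\alpha(A)\to\alpha$.

Suppose that $0<\alpha_i<1$ for some $i$, and fix $0<\varepsilon<\min(\alpha_i,1-\alpha_i,\beta)$. By strict concavity, moving $\lfloor\varepsilon s\rfloor$ vertices of $V_i$ in one of the two directions lowers the cost for large $n$. This contradicts Lemma 7(3). Since $|A|\ge a$, it follows that $\alpha$ is the indicator vector of $j$ blocks, with $1\le j\le k/2$.

Let $V_i$ be one of these blocks. If $j\ge2$, put $X=A\cap V_i$ and $X'=A\setminus V_i$. If $j=1$, let $X$ and $X'$ be disjoint subsets of $A\cap V_i$ of size $\lfloor ts\rfloor$. In both cases, for large $n$, Lemma 12 shows that $X$ and $X'$ are cheaper than $A$, and $|A\setminus(X\cup X')|<a$. This contradicts Lemma 7(3). ∎

## IV Proof for local costs

Fix $d$ and a local cost $c$. For $\lambda>0$, define the relaxed cost
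$$g_\lambda(S)=\min_{B\subseteq V}\big(c(B)+\lambda|B\triangle S|\big).$$

*Intuition.* We want to show that if a block has a cheap approximation, then so does its thinning. This amounts to a version of Theorem 3 for $g_\lambda$. However, the minimum couples the whole graph, which is not a tree. We therefore replace $g_\lambda$ by a smooth version that responds locally to the insertion of an edge, and then apply Lemma 10 inside an interpolation between random graphs.

Call a vertex $v$ **active** if all vertices of $N_r(v)$ have degree at most $D$ in $G$. Let $g_\lambda^D$ be defined like $g_\lambda$, using only the terms of $c$ that belong to active vertices. In the sampled graph, all moments of $|N_r(v)|$ are bounded uniformly in $n$. Hence
$$\mathbb E\max_S|g_\lambda(S)-g^D_\lambda(S)|\le\mathbb E\sum_{v\text{ inactive}}|N_r(v)|^b\le\varepsilon_Dn,\qquad\text{where }\varepsilon_D\to0\text{ as }D\to\infty.\tag{8}$$

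**Lemma 13 (Smoothing).** *Fix $\lambda$, $D$ and $\kappa\in(0,1)$. There is a function $\tilde g(G,S)$, defined for all finite graphs $G$ with a marked set $S$, with the following properties.*

1. *It is submodular in $S$ and additive over components.*
2. *$|\tilde g-g^D_\lambda|\le C_1\kappa|V(G)|$, where $C_1$ does not depend on $\kappa$, $G$ or $S$.*
3. *For every $\varepsilon>0$, there are a radius $M$ and a bounded function of marked $M$-balls whose sum over all vertices is within $\varepsilon|V(G)|$ of $\tilde g$. This function is invariant under complementing the marks.*
4. *The increment of $\tilde g$ on inserting an edge $e$ is uniformly bounded. For every $\varepsilon>0$ there is $M$ such that it is within $\varepsilon$ of the increment computed in the subgraph induced by the vertices within distance $M$ of $e$.*

**Proof.** For an active vertex $v$, let
$$\hat f_v(x)=\int_{\mathbb R}f_{N_r(v)}\big(\{u\in N_r(v):x_u>\xi\}\big)\,d\xi$$
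be the Lovász extension of its term. It is Lipschitz, even, and invariant under adding a constant to all coordinates. Integrating submodularity over level sets gives
$$\hat f_v(x\vee x')+\hat f_v(x\wedge x')\le\hat f_v(x)+\hat f_v(x').$$

Put $\varphi_v(x)=\mathbb E\hat f_v(x+\kappa Z)$, where $Z$ is a standard Gaussian vector. For inactive $v$, put $\varphi_v=0$. The function $\varphi_v$ inherits the listed properties and is smooth, with bounded second derivatives. Its Hessian therefore has nonpositive off-diagonal entries and zero row sums, so it is positive semidefinite. Its gradient vanishes at constant vectors.

Only finitely many isomorphism types of balls are active, and each vertex lies in at most $D'=1+D+\dots+D^r$ active balls. Thus all bounds below are uniform in $G$. With $\psi(z)=\lambda\sqrt{z^2+\kappa^2}+\kappa z^2$, define
$$\mathcal E(x,S)=\sum_v\Big(\varphi_v(x)+\psi\big(x_v-\mathbf 1_S(v)\big)\Big),\qquad\tilde g(G,S)=\min_{x\in\mathbb R^{V(G)}}\mathcal E(x,S).$$

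*Locality of the minimizer.* Consider the map $\Phi(x)=x-\mu\nabla_x\mathcal E(x,S)$. For a small enough constant $\mu>0$, its Jacobian has nonnegative entries, with row sums $1-\mu\psi''\le1-2\mu\kappa$. So $\Phi$ preserves order and is a contraction in the maximum norm. Also $\Phi(0)\ge0$ and $\Phi(\mathbf 1)\le\mathbf 1$. Its fixed point $x^*$, the unique minimizer, therefore lies in the unit cube, and
$$\|x^*-\Phi^m(\tfrac12\mathbf 1)\|_\infty\le(1-2\mu\kappa)^m.\tag{9}$$
The $v$-th coordinate of $\Phi^m(\frac12\mathbf 1)$ depends only on the marked ball of radius $(2r+1)m$ about $v$. Complementing $S$ replaces this iterate $x$ by $\mathbf 1-x$.

(1) Since $\psi$ is convex,
$$\mathcal E(x\vee x',S\cup S')+\mathcal E(x\wedge x',S\cap S')\le\mathcal E(x,S)+\mathcal E(x',S').$$
Taking $x$ and $x'$ to be the minimizers for $S$ and $S'$ proves submodularity. Additivity is clear.

(2) On the unit cube, $\mathcal E$ is within $C_1\kappa|V(G)|$ of $\sum_{v\text{ active}}\hat f_v(x)+\lambda\|x-\mathbf 1_S\|_1$. This expression is the average, over $\xi\in(0,1)$, of the objective of $g_\lambda^D$ at $B=\{u:x_u>\xi\}$. Its minimum over the cube is therefore $g_\lambda^D(S)$.

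(3) Evaluate the $v$-th summand of $\mathcal E$ at $\Phi^m(\frac12\mathbf 1)$, and use (9) with $m$ large.

(4) Let $\mathcal E^-$ and $\mathcal E^+$ be the energies without and with $e$. Their difference is a signed sum of at most $4D'$ functions $\varphi_v$, all supported within distance $2r$ of $e$. For $\xi\in[0,1]$, let $x_\xi^*$ minimize $(1-\xi)\mathcal E^-+\xi\mathcal E^+$. Differentiating the minimum in $\xi$ shows that the increment equals
$$\int_0^1(\mathcal E^+-\mathcal E^-)(x^*_\xi,S)\,d\xi .$$
The locality argument applies to each interpolated energy, with the same $\mu$. In particular, the increment is bounded. If $M\ge(2r+1)(m+1)$, then the $m$-th iterates for $G$ and for the induced subgraph agree within distance $2r$ of $e$. Applying (9) in both graphs proves the claim. ∎

We use the standard local limit of sparse random graphs with finitely many types (see van der Hofstad, 2024, Chapter 3). Suppose that the type frequencies converge to a positive distribution $\nu$, and that $L$ is a $\nu$-reversible kernel. Join vertices of types $\omega$ and $z$ independently with probability
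$$\frac dn\cdot\frac{L(\omega,z)}{\nu(z)}.\tag{10}$$
Then, for each $M$, the empirical distribution of typed $M$-balls converges in probability to the law of the first $M$ generations of a Poisson$(d)$ Galton–Watson tree carrying the stationary $L$-chain. The balls about two fixed vertices of given types converge to two independent such trees with those root types.

**Lemma 14 (Thinning does not raise the relaxed cost).** *Let $0<t<\min(\rho,1/2)$, and let $X$ contain each vertex of $V_i$ independently with probability $t$, independently of the sampled graph. For all $\lambda,\varepsilon>0$, w.h.p.*
$$g_\lambda(X)\le g_\lambda(V_i)+\varepsilon n.$$

**Proof.** By (8), Markov's inequality and Lemma 13(2), it suffices to prove this for $\tilde g$ with $D$ and $\kappa$ fixed. Afterwards we take $D$ large and then $\kappa$ small.

By Lemma 13(3) and local convergence, $\tilde g(G,V_i)/n$ and $\tilde g(G,X)/n$ converge in probability to constants $\Gamma_0$ and $\Gamma_1$. These are determined by the laws of the Poisson tree marked by $\sigma$ and by $\sigma_t$. We must show that $\Gamma_1\le\Gamma_0$.

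For $\xi\in[0,1]$, let $K_\xi=(1-\xi)K_0+\xi K_1$, with the kernels of Appendix II. Give $n$ vertices independent states from $\nu$, join them according to (10) with $L=K_\xi$, and mark the vertices with bit $1$. Let $\gamma_n(\xi)$ be the expectation of $\tilde g/n$ in this model.

At $\xi=0$, the limiting marks have the law of $\sigma$. At $\xi=1$, their law is a mixture of those of $\sigma_t$ and $\sigma_t^c$. The local functions in Lemma 13(3) are bounded and invariant under complementation. Hence $\gamma_n(0)\to\Gamma_0$ and $\gamma_n(1)\to\Gamma_1$.

Differentiating the edge probabilities gives
$$\gamma_n'(\xi)=\frac{d(n-1)}{2n}\Big(\langle J_n\rangle_{K_1}-\langle J_n\rangle_{K_0}\Big).$$
Here $J_n(\omega,z)$ is the expected difference between $\tilde g$ with and without the edge $\{1,2\}$, given that these two vertices have states $\omega$ and $z$.

Fix $\varepsilon'>0$ and take $M$ from Lemma 13(4). By local convergence, $J_n$ is within $\varepsilon'+o(1)$ of
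$$J(\omega,z)=\mathbb E\big[\tilde g(T_1+T_2+e,\,Y)-\tilde g(T_1,Y\cap T_1)-\tilde g(T_2,Y\cap T_2)\big].$$
In this formula, $T_1$ and $T_2$ are independent Poisson trees cut off at depth $M$. They carry $K_\xi$-chains started from $\omega$ and $z$, and $e$ joins their roots.

The shapes of these trees do not depend on the root states, and $K_\xi$ is monotone. Conditioning on the shapes, (∗) and Lemma 13(1) show that the first term has decreasing differences. Each of the other two terms depends on only one argument. So $J$ has decreasing differences, and Lemma 10 gives $\limsup_n\gamma_n'(\xi)\le d\varepsilon'$.

Since $\varepsilon'$ was arbitrary, this upper limit is at most zero for every $\xi$. The derivatives are uniformly bounded, so Fatou's lemma yields $\Gamma_1-\Gamma_0\le0$. ∎

**Proof of Theorem 5.** Choose $t$ with $(1-\beta)/2<t<\min(\rho,1/2)$, and put
$$\zeta=\frac{\beta-(1-2t)}{k},\qquad C=\frac4\zeta .$$
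Then $0<\zeta n<a$. Fix an integer $m$ with $t/(km)<\zeta/8$.

Give the vertices independent uniform numbers in $[0,1]$, and fix a block $V_i$. For $0\le j\le m$, let $X_j$ be the set of vertices of $V_i$ with number below $jt/m$, and let $X_j'$ be the set of those with number above $1-jt/m$. For $j\ge1$, both sets are thinnings of $V_i$ with parameter $jt/m$. By the law of large numbers, w.h.p.
$$|X_{j+1}\setminus X_j|,\ |X'_{j+1}\setminus X'_j|\le\frac{\zeta n}8,\qquad|V_i\setminus(X_m\cup X_m')|<a-\frac{7\zeta n}8 .\tag{11}$$

(1) By local convergence and the moment bounds on $|N_r(v)|$, the ratio $c(V_i)/n$ converges in probability to $\mathbb Ef_T(\sigma)$, where $T$ is the Poisson tree cut off at depth $r$. Likewise, $c(X_j)/n$ and $c(X_j')/n$ converge to $\mathbb Ef_T(\sigma_{jt/m})$. With positive probability $f_T\ne0$, so Theorem 3 shows that these limits are strictly smaller than the first.

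Hence w.h.p. all the sets $X_j,X_j'$ are cheaper than $V_i$. By Lemma 7(2), a tangle containing $V_i$ would also contain the complements of $X_m$ and $X_m'$. By (11), this violates consistency.

(2) The function $g_\lambda(S)$ is $n$-Lipschitz in $\lambda$. So Lemma 14 holds simultaneously for all $\lambda$ in any fixed compact subinterval of $(0,\infty)$. Moreover, $\max_Ac(A)/n$ is bounded in probability. Therefore, w.h.p. the conclusion of Lemma 14 holds for all the sets $X_j,X_j'$ and for all values
$$\lambda=C\big(c(A)/n+\varepsilon\big),\qquad A\subseteq V.$$

Now let $|A\triangle V_i|=\delta n$ with $\delta\le1/(2C)=\zeta/8$, and take the corresponding $\lambda$. For $j\ge1$, let $B_j$ attain the minimum in $g_\lambda(X_j)$, and put $B_0=\emptyset$. Then
$$c(B_j)+\lambda|B_j\triangle X_j|\le g_\lambda(V_i)+\varepsilon n\le c(A)+\lambda\delta n+\varepsilon n=(1+C\delta)\big(c(A)+\varepsilon n\big).$$
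Dividing by $\lambda$ gives
$$|B_j\triangle X_j|\le(\zeta/4+\delta)n\le3\zeta n/8 .$$
Define $B_j'$ from $X_j'$ in the same way.

Suppose that a tangle of order at least $(1+C\delta)(c(A)+\varepsilon n)$ contains $A$. Then all the sets $B_j,B_j'$ are cheap. By (11), $|B_{j+1}\setminus B_j|\le7\zeta n/8<a$, and likewise for the $B_j'$. By Lemma 7(2), the tangle contains the complements of $B_m$ and $B_m'$. But (11) also gives
$$|A\setminus(B_m\cup B_m')|\le\delta n+|V_i\setminus(X_m\cup X_m')|+\frac{3\zeta n}4<a,$$
which violates consistency. A union bound over the $k$ blocks completes the proof. ∎

## V Proof of Proposition 6

(1) Fix $0<\varepsilon<\min(\beta,(1-\beta)/3)$. By (2), every nontrivial union of blocks has expected normalized cost $q$. Suppose that $A$ differs in more than $\varepsilon s$ vertices from every union of blocks, including $\emptyset$ and $V$. Then $\sum_i\alpha_i(1-\alpha_i)\ge\varepsilon/2$, so its expected normalized cost is at least $q+2\varepsilon(p-q)/k^2$.

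For both kinds of sets, Lemma 9 bounds the sampling error by $O(q/(\varepsilon\sqrt d))$. So for large $d$, at order $q+\varepsilon(p-q)/k^2$, all unions of blocks are cheap and every cheap set is within $\varepsilon s$ vertices of one. Any three members of $\tau_i$ then share at least $(1-3\varepsilon)s\ge a$ vertices.

Conversely, let $\tau$ be a tangle. A minimal union of blocks in $\tau$ is a single block $V_i$. Otherwise, it would form an inconsistent triple with the complements of two smaller unions that partition it. Lemma 7(1) now gives $\tau=\tau_i$.

(2) Let $p'$ and $q'$ be the expected numbers of $m$-cliques containing a given pair of vertices inside a block and across blocks, respectively. Both are of order $n^{m-2}$, and their ratio converges. In the sum over $m$-tuples that defines the cost, replace $W$ by $\overline W$ on one clique edge at a time. By Lemma 9, each replacement changes the sum by $o(n^m)$, uniformly over all cuts. Hence (6) holds with $p',q'$ in place of $p,q$, for every fixed $\eta>0$.

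Among the block labelings of an $m$-clique, at most $k(mk)^j$ have exactly $j$ vertices outside a largest class. Each of these has at least $mj/2$ pairs across blocks. Comparing with a constant labeling gives
$$\lim_{n\to\infty}\frac{q'}{p'}\le k\sum_{j\ge1}\big(mk\,(q/p)^{m/2}\big)^j,$$
which tends to zero as $m\to\infty$. For large $m$, the limit of $2(k-1)q'/p'$ is therefore less than $1-\beta$. The proof of Theorem 2 uses the cost only through (6), so it applies. ∎
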